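# Level-Set Forecasting: What Do the Bins Know Beyond the Mean?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus predicts a distribution by pooling training responses that have adjacent fitted values. Its theory assumes that the conditional mean determines the conditional distribution. We ask what LSF estimates when this fails. For a large class of point estimators, and on average over a linear trend in the response, the answer is the law of the response given its conditional mean. The result needs no sample splitting, no smoothness and no bound on the estimator's complexity, and the bins may be far narrower than the estimator's error. For a least-squares model of boosted trees, we find two ways in which LSF learns more. Below a sharp bin size it recovers the entire conditional distribution. When the mean is flat, it reads the conditional variance, imperfectly, from the point estimator's own mistakes.

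## 1 Introduction

LSF [1] fits a point estimator $f$, sorts the training data by fitted value, and cuts the sorted list into bins. The responses in a bin serve as the forecast. The consistency theorem in [1] concerns bins of $(\ln n)^2$ points and rests on Assumption 1c there: features with similar conditional means have similar conditional distributions. This fails when, for instance, a feature changes the volatility without changing the mean. What does LSF estimate then?

The natural guess is the law of $Y$ given $m(X)$, where $m$ is the conditional mean. But this does not follow from $f\to m$, because conditioning is discontinuous. Round $m$ to a fine grid and use the discarded digits to label small cubes of the feature space. The result is uniformly close to $m$, yet its level sets nearly determine $X$. The same digits could instead encode the training responses. LSF operates at just these scales: its bins have width about $(\ln n)^2/n$, far below the error of the fit.

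We make three contributions.

1. We prove the guess, on average over a linear trend, for accurate estimators that reproduce linear trends up to an error $\rho$ (Theorem 1). The only requirement on the bin size $k$ is $1+n\rho^d\ll k\ll n$. Any black box applied after linear detrending has $\rho=0$.

2. We bound the error in finite samples. For $\rho=0$, $d\ge4$, bounded noise and a Lipschitz target, it is the error of the point estimator plus $n^{-1/3}$, up to a logarithm. The second term is the usual rate for a histogram built on the *true* mean.

3. For boosted trees on a grid, run to convergence, we identify three different limits (Theorem 2). They show that the threshold $n\rho^d$ is sharp and that exceptional trends exist.

Section 2 fixes notation, Section 3 states the results, and Section 4 explains the proofs. Section 5 discusses earlier work and Section 6 gives an example. The appendices complete the proofs.

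## 2 The Forecaster and Its Possible Limits

Let $(X_i,Y_i)_{i\le n}$ and a test pair $(X,Y)$ be IID, and let $f$ be fitted to the training sample. Write $k\le n$ for `min_bin_size`.

**The bins.** LSF scans the distinct fitted values in increasing order and closes a bin once it holds at least $k$ observations. An incomplete last bin joins its predecessor. Assigning each real number to its nearest fitted value turns the bins into intervals that partition $\mathbb R$. Consequently:

* there are at most $t:=n/k$ bins;
* in each bin, all but fewer than $2k$ of the fitted values are equal.

The forecast $\hat F(\cdot|x)$ is the empirical law of those $Y_i$ for which $f(X_i)$ lies in the same bin as $f(x)$.

**The targets.** Let $F(\cdot|x)$ be the law of $Y$ given $X=x$, and $G(\cdot|x)$ its law given $m(X)=m(x)$. We compare laws by

$$\beta(F,G)=\sup\Big\{\Big|\int\varphi\,dF-\int\varphi\,dG\Big| :\ \varphi:\mathbb R\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$

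This metrizes weak convergence. When the limiting CDFs are continuous, $\mathbb E\beta\to0$ therefore gives mean square convergence of the CDFs uniformly in $y$, as in [1].

**Trends.** For $\theta\in\mathbb R^d$, put $Y^\theta=Y+\theta\cdot X$ and $m^\theta(x)=m(x)+\theta\cdot x$. A superscript $\theta$ on $f$, $\hat F$ or $G$ refers to these responses. The algorithm is unchanged and is not told $\theta$. The residual $\varepsilon=Y-m(X)$ is the same for every trend.

## 3 Main Theorems: The Limit of LSF

### 3.1 For a Typical Trend, LSF Sees Only the Mean

**Assumption 1.**

1. ***On the data:*** $d\ge2$, and $X\in[0,1]^d$ has a density bounded by $L$. The function $m$ is measurable and $|m|\le B$, where $B\ge1$.

2. ***On the point estimator:***

   (a) There is a map $u$, possibly depending on the sample, such that $f^\theta=f+\theta\cdot u$ for all $\theta$, and $\sup_x|u(x)-x|\le\rho\le1$.

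   (b) With $\Delta=\min(1,|f-m|)$, we write
   $$\delta^2=\rho^2+\mathbb E\,\Delta(X)^2+\frac1n\sum_i\mathbb E\,\Delta(X_i)^2 .$$

The function $m$ need not be the conditional mean. It can be whatever the estimator converges to, such as a conditional median or a misspecified limit.

Condition 2a holds with $\rho=0$ for every regression-equivariant estimator. Examples are local linear regression, penalized fits with an unpenalized linear part, and *any* algorithm trained on least-squares residuals with the linear fit added back. It also holds for local averages of radius $\rho$ whose weights do not depend on the responses. If it fails on some event, we can replace $f^\theta$ by $m^\theta$ there and add the probability of that event to the bounds below.

Define

$$J=\frac{k}{1+n\rho^d},\qquad \alpha=\Psi_d(\delta)+\frac kn+\frac{\ln(2+J)}{\sqrt J},\qquad \Psi_d(\delta)=\begin{cases}\sqrt\delta,&d=2,\\ \delta\sqrt{\ln(2+1/\delta)},&d=3,\\ \delta,&d\ge4.\end{cases}$$

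**Theorem 1.** *Under Assumption 1, let $\mathcal R_n(\theta)=\mathbb E\,\beta\big(\hat F^\theta(\cdot|X),G^\theta(\cdot|X)\big)$. There is $C=C(d,L,B)$ such that, for $\theta\sim N(0,I_d)$,*

$$\mathbb E_\theta\,\mathcal R_n(\theta)\le C\alpha^{1/6}+2\,\mathbb P(|\varepsilon|\ge B).\tag{1}$$

*Let $\Theta$ be a measurable set of trends for which every function $z\mapsto\mathbb P(\varepsilon\le y\mid m^\theta(X)=z)$ is $V$-Lipschitz. Then*

$$\mathbb E_\theta\big[\mathcal R_n(\theta)1_\Theta(\theta)\big]\le C(1+V)\,\alpha+2\,\mathbb P(|\varepsilon|\ge B).\tag{2}$$

*In particular, if $\delta\to0$ and $1+n\rho^d\ll k\ll n$, then $\mathcal R_n\to0$ on average under every distribution of $\theta$ that has a density.*

For $\rho=0$, every $k\to\infty$ with $k=o(n)$ is allowed, including $(\ln n)^2$. If also $d\ge4$ and $|\varepsilon|<B$, the choice $k\asymp(n\ln n)^{2/3}$ makes (2) of order $\delta+n^{-1/3}(\ln n)^{2/3}$.

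**Remark 1.** Bagging does not change the limit. By convexity of $\beta$, the bounds hold for a generalized quantile regression forest [1, Definition 1] of LSFs, with $n$ replaced by the subsample size. The feature vector may also contain arbitrary further coordinates. The proof needs a density only for the $d$ coordinates on which the trend acts.

**Remark 2.** Typically $G^\theta$ is not the full conditional law. Suppose that $X$ has a positive density, and that $m$ and $g=\mathbb P(\varepsilon\le y\mid X=\cdot)$ are $C^1$, with $\nabla g(x_0)\ne0$ at an interior point. Unless $\theta$ lies on the line $-\nabla m(x_0)+\mathbb R\nabla g(x_0)$, the map $(g,m^\theta)$ is a submersion near $x_0$. Then $g(X)$ is not a function of $m^\theta(X)$. Since $\mathcal R_n\to0$ almost everywhere along a subsequence, LSF is inconsistent for the full conditional law at almost every trend.

**Remark 3.** Accuracy at the training points cannot be omitted. If $f$ interpolates continuous responses, each bin consists of consecutive order statistics of the $Y_i$.

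### 3.2 Two Ways in Which Boosted Trees See More

Cut each axis into $K$ equal intervals, giving $K^d$ cells. Let $\mathcal V$ be the span of the trees of depth $r$ that split on this grid, with $1\le r\le d$ fixed. Equivalently, $\mathcal V$ consists of sums of functions of $r$ discretized coordinates. We study the least-squares fit in $\mathcal V$. This is the limit of squared-error boosting when each round fits the best such tree.

**Assumption 2.**

1. ***On the data:*** $d\ge2$, $X$ is uniform on $[0,1]^d$, and $Y=m(X)+\sigma(X)\xi$, where $\xi$ is an independent standard normal variable. The function $\sigma$ is continuous and positive, and $m$ is a sum of Lipschitz functions of at most $r$ coordinates each.

2. ***On the point estimator:*** $f$ is a least-squares fit in $\mathcal V$. Also $K\to\infty$, $K^r\ln n=o(n)$, $k\to\infty$ and $k=o(n)$.

Put $s=(K^r/n)^{1/2}$, and

$$v_S(x)=\mathbb E[\sigma^2(X)\mid X_S=x_S],\qquad v=\sum_{|S|=r}v_S .$$

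The standard error of $f(x)$ is asymptotically $s\sqrt{v(x)}$. Let $Z$ be another independent standard normal variable. Write $H(\cdot|z)$ for the law of $\sigma(X)\xi$ given $\sqrt{v(X)}Z=z$. It is the mixture of the laws $N(0,\sigma^2(x))$ with weights proportional to $v(x)^{-1/2}e^{-z^2/(2v(x))}\,dx$.

**Theorem 2.** *Under Assumption 2:*

*(a) If $k\ll n/K^d$, LSF learns the full conditional law:*
$$\mathbb E\,\beta\big(\hat F(\cdot|X),F(\cdot|X)\big)\to0 .$$

*(b) If $k\gg n/K^d$, the limit statement of Theorem 1 holds. If moreover $K^{r+2}\gg n$ and $m(X)$ has a square-integrable density, no averaging over trends is needed:*
$$\mathbb E\,\beta\big(\hat F(\cdot|X),G(\cdot|X)\big)\to0 .$$

*(c) If $k\gg n/K^d$ and $m\equiv0$, LSF learns the law given a noisy reading of the volatility:*
$$\mathbb E\,\beta\big(\hat F(\cdot|X),H(\cdot\,|\,f(X)/s)\big)\to0 .$$

In (c), $G$ is just the marginal law of $Y$, whereas

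$$\operatorname{Cov}\big(Y^2,v(X)Z^2\big)=\sum_{|S|=r}\operatorname{Var}v_S(X).$$

Thus $H$ differs from $G$ whenever some $v_S$ is nonconstant, and Theorem 1 cannot hold for every trend. This estimator has $\rho\asymp1/K$, so (a) also shows that the threshold $n\rho^d$ cannot be lowered in order.

We do not determine the limit in the window $k\asymp n/K^d$. Neither theorem covers finitely many rounds of greedy boosting on responses that have not been detrended.

## 4 Method of Proof: Treat Sorting as a Projection

The fitted values $f(X_i)+\theta\cdot u(X_i)$ are a linear projection of a fixed point cloud in $\mathbb R^{d+1}$. However irregular $f$ is, the cloud is spread over $d\ge2$ dimensions. Fine structure in such a cloud is invisible from most directions. This is the principle behind Marstrand's projection theorem [2], and we use Kaufman's Fourier proof of it [3] in place of a complexity bound.

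### 4.1 From Bins to Pairs of Points

Fix the sample and the trend, and drop the superscript $\theta$. For $y\in(-\infty,\infty]$, define measures on the line by

$$Q_y(I)=\mathbb P(m(X)\in I,\ \varepsilon\le y),\qquad \hat Q_y(I)=\frac1n\#\{i:f(X_i)\in I,\ \varepsilon_i\le y\}.$$

Put $P=Q_\infty$ and $\hat P=\hat Q_\infty$, and let $\tilde P$ be the law of $f(X)$ given the sample. Let $\eta_y=dQ_y/dP$, and let $\hat\eta_y=\hat Q_y(I)/\hat P(I)$ on each bin $I$.

The bins depend on all the data, so we control every possible choice of them. Let $\|\nu\|$ be the supremum of $\sum_j|\nu(I_j)|$ over families of at most $t$ disjoint intervals, single points included. Set

$$D_y=\|\hat Q_y-Q_y\|+\|\hat P-P\|+\|\tilde P-P\|,\qquad \gamma=\mathbb E_X\Delta(X)+\frac1n\sum_i\Delta(X_i).$$

Finally, let $\omega$ be Lebesgue measure on $[-B,B]$ plus unit masses at $\pm B$, and put

$$A_V=\int\Big(\inf_\zeta\int|\eta_y-\zeta|\,dP\Big)\,\omega(dy),$$

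where $\zeta$ ranges over $V$-Lipschitz functions into $[0,1]$.

**Lemma 1.** *Suppose that $P$ has no atoms.*

*(a) If $\zeta:\mathbb R\to[0,1]$ has total variation at most $W$, then*
$$\int|\hat\eta_y-\zeta|\,d\tilde P\le\int|\eta_y-\zeta|\,dP+C(1+W)(D_y+k/n).$$
*This holds for any reference measures $Q_y\le P$, whether or not they come from $m$.*

*(b) If $|m|\le R$ and $R\ge1$, then*
$$\mathbb E_X\,\beta\big(\hat F(\cdot|X),G(\cdot|X)\big)\le2\,\mathbb P(|\varepsilon|\ge B)+2A_V+C(1+V)R\int(D_y+k/n+\gamma)\,\omega(dy).$$

The next lemma bounds $\|\nu\|$ using only pairs of points. Define

$$\mathcal E_\ell(\nu)=\iint\big(1-|z-z'|/\ell\big)_+\,d\nu(z)\,d\nu(z').$$

**Lemma 2.** *Let $\nu=\nu_1-Q$, where $\nu_1$ and $Q$ are random finite positive measures and $Q$ has density $q$. Let $R\ge1$ be random and $J\ge1$ fixed. Suppose that*

$$\mathbb E\,\mathcal E_\ell(\nu)\le\ell\psi^2+\frac{C_0}{tJ}\quad\text{for all }\ell>0.\tag{3}$$

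*Then, with $C$ depending only on $C_0$,*

$$\mathbb E[R\|\nu\|]\le\mathbb E\big[R\,|\nu|([-R,R]^c)\big]+C(\mathbb ER^3)^{1/2}\Big(\psi+\frac{\ln(2+J)+(\mathbb E\|q\|_2^2)^{1/2}}{\sqrt J}\Big).$$

### 4.2 Averaging over the Trend

Expectations now include $\theta\sim N(0,I_d)$. Write $\mathcal F\nu(\tau)=\int e^{i\tau z}d\nu(z)$ and $T=1+|\tau|$.

**Lemma 3.** *Under Assumption 1, $\mathbb E|\mathcal FQ_y(\tau)|^2\le CT^{-d}$. Moreover, for $\nu=\hat Q_y-Q_y$ and for $\nu=\tilde P-P$,*

$$\mathbb E|\mathcal F\nu(\tau)|^2\le C\big(T^{-d}\min(1,T^2\delta^2)+\rho^d+1/n\big).$$

The factor $T^{-d}$ is integrable because $d\ge2$. This is why the bins may be narrower than $\delta$. Lemmas 1–3 are proved in Appendix A.

*Proof.* (Theorem 1) We may assume $J\ge1$ and $\alpha\le1$. By Lemma 3 and Plancherel's theorem, for almost every $\theta$ the measures $Q_y$ have densities $q_y$, and $\mathbb E\|q_y\|_2^2\le C$. In particular, $P$ has no atoms. Next,

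$$\mathcal E_\ell(\nu)=\frac{\ell}{2\pi}\int\Big(\frac{\sin(\ell\tau/2)}{\ell\tau/2}\Big)^2|\mathcal F\nu(\tau)|^2\,d\tau .$$

The weight in this integral is at most $\ell/2\pi$ and has total mass one. We have $\int T^{-d}\min(1,T^2\delta^2)\,d\tau\le C\Psi_d(\delta)^2$ and $\rho^d+1/n=1/(tJ)$. Hence Lemma 3 gives (3) with $\psi=C\Psi_d(\delta)$.

Take $R=B+1+\sqrt d\,|\theta|$, so that $|m^\theta|\le R-1$. Then $\hat P$ and $\tilde P$ put mass at most $\gamma$ outside $[-R,R]$. Since $|f^\theta-m^\theta|\le|f-m|+\rho|\theta|$, we have $\mathbb E[R\gamma]\le C\delta$. Lemma 2 gives $\mathbb E[RD_y]\le C\alpha$ for every $y$. The last term of Lemma 1(b) therefore has mean at most $C(1+V)\alpha$. On $\Theta$ we have $A_V=0$, which proves (2).

For (1), we construct Lipschitz approximations. Write $q=q_y$ and $p=q_\infty$. For $0<b\le1$, let $q_b$ and $p_b$ be their convolutions with the triangular density of half-width $b$. These are supported in $[-R,R]$ and are $b^{-2}$-Lipschitz. Thus $\zeta=q_b/(p_b+\sqrt b)$ takes values in $[0,1]$ and is $V$-Lipschitz with $V=2b^{-5/2}$. Also,

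$$q-\zeta p=(q-q_b)+\zeta(p_b-p)+\zeta\sqrt b .$$

By Lemma 3, $\mathbb E\|q-q_b\|_2^2\le C\int T^{-d}\min(1,b^2\tau^2)\,d\tau\le Cb$, and likewise for $p$. Cauchy–Schwarz on $[-R,R]$ gives $\mathbb EA_V\le C\sqrt b$. Choosing $b=\alpha^{1/3}$ proves (1).

For the last assertion, let $n\to\infty$ and then $B\to\infty$ in (1). The functions $\mathcal R_n$ are bounded and tend to zero in Gaussian measure. Hence their integrals against any probability density tend to zero. $\square$

For Theorem 2, the noise in the responses supplies the randomness needed in (3). The errors of $f$ at two typical points are nearly independent, so the fitted values behave like independent draws of $m(X)+s\sqrt{v(X)}Z$. When $m(X)$ has a density, the second term disappears in the limit. When $m$ is flat, it alone determines the order. Appendix B gives the proof.

## 5 Related Work

The closest work is [1], which introduces LSF and studies it when the mean determines the conditional law. We use its algorithm but none of its theorems. Pooling responses with similar fitted means also underlies predictive mean matching [4]. Consistency results for quantile regression forests [5, 6] require, or establish, that the conditional law is nearly constant on each leaf. In our setting it can vary substantially within every bin.

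Distributional index models [7, 8] estimate a conditional law from a fitted scalar index. They assume that the true index determines that law monotonically, and [8] obtains the rate $n^{-1/3}$ for a linear index. The theory of regression on generated covariates [9] treats more general first stages, under an entropy bound and a uniform first-stage error smaller than the second-stage bandwidth. Those results hold for a fixed distribution. Theorem 1 averages over a trend, and in return needs none of these conditions. Calibration guarantees for binning [10, 11] use a score fitted on separate data, and they do not identify its level sets with those of $m$.

The smoothing effect of typical projections is classical [2, 3, 12]. Averaging over a perturbation of the problem is in the spirit of smoothed analysis [13]. Lemma 2 uses the dyadic decomposition from the Rademacher–Menshov inequality, and the pair calculation in Appendix B follows the second-moment approach to Gaussian local times [14].

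## 6 An Example

Let $X$ be uniform, and let $Y=X^{(1)}+\sigma(X^{(2)})\xi$, with $\sigma$ continuous, positive and nonconstant. Use boosted stumps ($r=1$) with $K\asymp n^{2/5}$. Theorem 2 gives the following limits.

| Setting | Bin size | Limiting forecast at $x$ |
|---|---|---|
| $d=2$ | $1\ll k\ll n^{1/5}$ | $N(x^{(1)},\sigma^2(x^{(2)}))$ |
| $d=2$ | $n^{1/5}\ll k\ll n$ | $\int_0^1N(x^{(1)},\sigma^2(z))\,dz$ |
| $d=3$ | $1\ll k\ll n$ | $\int_0^1N(x^{(1)},\sigma^2(z))\,dz$ |
| $d=3$, term $X^{(1)}$ removed | $1\ll k\ll n$ | $H(\cdot\mid f(x)/s)$ |

With $k=(\ln n)^2$ and two features, LSF is consistent although Assumption 1c of [1] fails. Adding one irrelevant feature erases everything it knew about the volatility. Removing the signal restores part of that knowledge. In the last row $v=\sigma^2+2\,\mathbb E\sigma^2$, and the variance of $H(\cdot|z)$ increases strictly with $|z|$.

## References

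[1] H. Hasson, Y. Wang, T. Januschowski, J. Gasthaus. Probabilistic forecasting: A level-set approach. *NeurIPS*, 2021.

[2] J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.*, 1954.

[3] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[4] R. J. A. Little. Missing-data adjustments in large surveys. *J. Bus. Econom. Statist.*, 1988.

[5] N. Meinshausen. Quantile regression forests. *JMLR*, 2006.

[6] K. Elie-Dit-Cosaque, V. Maume-Deschamps. Random forest estimation of conditional distribution functions and conditional quantiles. arXiv:2006.06998.

[7] A. Henzi, G.-R. Kleger, J. F. Ziegel. Distributional (single) index models. *JASA*, 2023.

[8] F. Balabdaoui, A. Henzi, L. Looser. Estimation and convergence rates in the distributional single index model. Preprint, 2023.

[9] E. Mammen, C. Rothe, M. Schienle. Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.*, 2012.

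[10] C. Gupta, A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*, 2021.

[11] G. Gavrilopoulos, J. Ziegel. Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703.

[12] Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 2000.

[13] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[14] S. M. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. AMS*, 1969.

[15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

**(a)** Since $P$ has no atoms, every atom of $\hat P$ has mass at most $D_y$. Each bin $I$ therefore satisfies $\hat P(I)\le2k/n+D_y$, and

$$M:=\max_I\max\{P(I),\tilde P(I)\}\le2k/n+3D_y .$$

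On each bin $I$, let $\bar\zeta$ equal some value $\zeta_I$ that $\zeta$ takes there. The integral of $|\zeta-\bar\zeta|$ is at most $WM$ under both $P$ and $\tilde P$. The function $|\hat\eta_y-\bar\zeta|$ is constant on bins and at most one, so

$$\begin{aligned}\int|\hat\eta_y-\bar\zeta|\,d\tilde P&\le\sum_I|\hat Q_y(I)-\zeta_I\hat P(I)|+D_y\\&\le\sum_I|Q_y(I)-\zeta_IP(I)|+2D_y\le\int|\eta_y-\bar\zeta|\,dP+2D_y .\end{aligned}$$

Replacing $\bar\zeta$ by $\zeta$ on both sides costs at most $2WM$.

**(b)** A $V$-Lipschitz $\zeta$ may be made constant on each side of $[-R,R]$ without changing it on the support of $P$. Its variation is then at most $2RV$. Since $|\zeta(f)-\zeta(m)|\le(1+V)\Delta$, part (a) gives

$$\mathbb E_X|\hat\eta_y(f(X))-\eta_y(m(X))|\le2\int|\eta_y-\zeta|\,dP+C(1+V)R(D_y+k/n+\gamma).\tag{4}$$

For two laws with CDFs $F_1$ and $F_2$, clipping to $[-B,B]$ and integrating by parts gives

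$$\beta(F_1,F_2)\le\int|F_1-F_2|\,d\omega+2\big(F_2(-B)+1-F_2(B)\big).\tag{5}$$

Apply (5) to the residual CDFs $y\mapsto\hat\eta_y(f(X))$ and $y\mapsto\eta_y(m(X))$, and use (4). Since $\beta$ is translation invariant, this proves the claim for the forecast in which each $Y_i=m(X_i)+\varepsilon_i$ is replaced by $m(X)+\varepsilon_i$.

That replacement costs at most the bin average of $\min(1,|m(X_i)-m(X)|)$. If $f(X_i)$ and $f(X)$ both lie in $I$, this quantity is at most

$$\Delta(X_i)+\Delta(X)+\operatorname{length}(I\cap[-R,R]).$$

Average over the bin and over $X$. Changing the bin weights in the first term from $\tilde P(I)$ to $\hat P(I)$ costs at most $D_y$. The total is at most $\gamma+D_y+2RM$ for every $y$, which is absorbed in the stated bound. $\square$

### A.2 Proof of Lemma 2

Take nested grids with mesh $\ell_j=2^{-j}/t$, for $0\le j\le j_0=\lceil\log_2J\rceil$. Shift them all by the same uniform variable on $[0,\ell_0)$. The mean over shifts of $\sum_U\nu(U)^2$, where $U$ ranges over the cells of level $j$, equals $\mathcal E_{\ell_j}(\nu)$.

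Consider at most $t$ disjoint intervals. Intersecting them with $[-R,R]$ costs at most $|\nu|([-R,R]^c)$. Decompose each resulting interval into the maximal grid cells it contains and a remainder. Altogether this uses at most $2Rt$ cells of level zero and at most $2t$ cells of each later level.

The remainders lie in at most $2t$ cells $U$ of level $j_0$. Those in one such cell contribute at most $\nu_1(U)+Q(U)=\nu(U)+2Q(U)$. Also $\sum_UQ(U)^2\le\ell_{j_0}\|q\|_2^2$.

Apply Cauchy–Schwarz at each level, take the supremum over the intervals, and average over the shift. This gives

$$\|\nu\|\le|\nu|([-R,R]^c)+C\sqrt R\,\Big(\sum_{j=0}^{j_0}\sqrt{t\,\mathcal E_{\ell_j}(\nu)}+\frac{\|q\|_2}{\sqrt J}\Big).$$

By (3), $\mathbb E[t\,\mathcal E_{\ell_j}(\nu)]\le2^{-j}\psi^2+C_0/J$. Multiply by $R$, take expectations, and apply Cauchy–Schwarz to each term. $\square$

### A.3 Proof of Lemma 3

Let $\mu$ be the law of $X$. Integrating first over $\theta$,

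$$\mathbb E|\mathcal FQ_y(\tau)|^2\le\iint e^{-\tau^2|x-x'|^2/2}\,d\mu(x)\,d\mu(x')\le CT^{-d}.$$

For the second assertion, $f$, $m$ and $\Delta$ refer to the zero trend. Put

$$\chi(x)=e^{i\tau(f(x)+\theta\cdot u(x))}-e^{i\tau(m(x)+\theta\cdot x)} .$$

If $\nu=\tilde P-P$, then $\mathcal F\nu=\int\chi\,d\mu$. If $\nu=\hat Q_y-Q_y$, then $\mathcal F\nu$ is $n^{-1}\sum_i1_{\varepsilon_i\le y}\,\chi(X_i)$ plus a term that, for each $\theta$, is a centered IID average with second moment at most $1/n$. It therefore suffices to bound $\int w\chi\,d\lambda$. Here $\lambda$ is $\mu$ or the empirical measure, and the weights $0\le w\le1$ do not depend on $\theta$.

Let $a(x)=\min\{1,T(\Delta(x)+\rho)\}$. We claim that $\chi(x)$ is a sum of two terms, each an average of expressions

$$(c_0+c_1\cdot\theta)\,e^{i\tau\theta\cdot z},\qquad|z-x|\le\rho,\quad|c_0|+|c_1|\le2a(x),$$

with $c_0$, $c_1$ and $z$ independent of $\theta$. If $|\tau|\rho\ge1$, then $a=1$ and the definition of $\chi$ has this form. Otherwise, use

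$$\chi=(e^{i\tau f}-e^{i\tau m})\,e^{i\tau\theta\cdot u}+e^{i\tau m}\int_0^1i\tau\,\theta\cdot(u-x)\,e^{i\tau\theta\cdot(x+b(u-x))}\,db .$$

The Gaussian characteristic function and its first two derivatives at a point $z$ are bounded by $Ce^{-|z|^2/4}$. Hence

$$\big|\mathbb E_\theta\,\chi(x)\overline{\chi(x')}\big|\le Ca(x)a(x')\,\Phi(x-x'),\qquad\Phi(z)=e^{-\tau^2(|z|-2\rho)_+^2/4}.$$

Using $2aa'\le a^2+a'^2$, we obtain

$$\mathbb E_\theta\Big|\int w\chi\,d\lambda\Big|^2\le C\int a^2N\,d\lambda,\qquad N(x)=\int\Phi(x-x')\,d\lambda(x').$$

For $\lambda=\mu$, we have $N\le\bar N:=C(T^{-d}+\rho^d)$.

For the empirical measure, $N(X_i)-1/n$ has, given $X_i$, mean at most $\bar N$ and variance at most $\bar N/n$. The inequality $(z-\bar N)_+\le z^2/(4\bar N)$, applied to the centered variable, gives $\mathbb E(N(X_i)-2\bar N)_+\le2/n$. Since $a\le1$,

$$a^2N\le2\bar Na^2+(N-2\bar N)_+ .$$

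This bound is pointwise, so the dependence of $a$ on the sample does not matter. In both cases $\mathbb E\int a^2d\lambda\le\min(1,2T^2\delta^2)$, and the lemma follows. $\square$

## B Proof of Theorem 2

Write $x\sim_Sx'$ if $x$ and $x'$ lie in the same grid interval in every coordinate of $S$.

### B.1 The Error of the Fit

**Lemma 4.** *There are events $\Omega_n$, determined by the $X_i$ and with probability tending to one, on which $f(x)=\sum_ih_i(x)Y_i$ and the following hold uniformly. Moments are conditional on the $X_i$.*

1. *$|h_i(x)|\le Cs^2$.*
2. *$|\mathbb Ef(x)-m(x)|\le C/K$ and $\big|\sum_ih_i(x)X_i-x\big|\le C/K$.*
3. *$\operatorname{Cov}(f(x),f(x'))=s^2\big(\sum_{|S|=r:\,x\sim_Sx'}v_S(x)+o(1)\big)$.*

*Proof.* Let $\phi$ be the vector of an orthonormal basis of $\mathcal V$ in $L^2([0,1]^d)$. Then

$$\mathcal K(x,z):=\phi(x)\cdot\phi(z)=\sum_{|S|\le r}\prod_{j\in S}\big(K1_{x\sim_jz}-1\big),$$

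and $|\phi(x)|^2=p_K:=\dim\mathcal V\asymp K^r$.

The matrix Bernstein inequality [15, Theorem 6.1.1] states that independent centered symmetric $p\times p$ matrices $M_i$ of norm at most $b$ satisfy

$$\mathbb E\Big\|\sum M_i\Big\|_{\rm op}\le\Big(2\Big\|\sum\mathbb EM_i^2\Big\|_{\rm op}\ln2p\Big)^{1/2}+\frac b3\ln2p .$$

Apply it to the empirical averages $\Gamma$ of $\phi\phi^\top$ and $\Gamma_\sigma$ of $\sigma^2\phi\phi^\top$. The summands and their second moments have norm $O(p_K)$, and $p_K\ln n=o(n)$. So, with probability tending to one, $\Gamma=I+o(1)$ and $\Gamma_\sigma=\mathbb E\Gamma_\sigma+o(1)$ in operator norm.

We have $h_i(x)=n^{-1}\phi(x)^\top\Gamma^{-1}\phi(X_i)$. When $\Gamma\succeq I/2$, this gives item 1 and $\sum_ih_i(x)^2\le Cs^2$.

For item 2, let $g$ be $m$ or a coordinate function. Its cellwise average $\bar g$ belongs to $\mathcal V$, so it is fitted exactly, and $|g-\bar g|\le C/K$. Condition on the cells containing the $X_i$. This fixes $\Gamma$ and the weights, and the variables $(g-\bar g)(X_i)$ are independent and centered. On $\{\Gamma\succeq I/2\}$, Hoeffding's inequality and a union bound over cells give

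$$\mathbb P\Big(\sup_x\Big|\sum_ih_i(x)(g-\bar g)(X_i)\Big|>1/K\ \Big|\ \text{cells}\Big)\le2K^de^{-c/s^2}\to0 .$$

For item 3, the covariance is

$$\frac1n\phi(x)^\top\Gamma^{-1}\Gamma_\sigma\Gamma^{-1}\phi(x')=\frac1n\int\sigma^2(z)\mathcal K(x,z)\mathcal K(x',z)\,dz+o(s^2).$$

Up to a term of squared $L^2$ norm $O(K^{r-1})$, the function $\mathcal K(x,\cdot)$ equals $K^r\sum_{|S|=r}1_{x\sim_S\cdot}$. Two of these slabs with different index sets intersect in volume at most $K^{-r-1}$, which is negligible. Two with the same index set $S$ are disjoint unless $x\sim_Sx'$. In that case they contribute $s^2(v_S(x)+o(1))$, by uniform continuity of $\sigma$. $\square$

In particular, on $\Omega_n$ and for large $n$,

$$\operatorname{Var}(f(x)-f(x'))\ge cs^2\quad\text{whenever $x$ and $x'$ lie in different cells.}\tag{6}$$

Lemma 4 also verifies Assumption 1 on $\Omega_n$, with $u(x)=\sum_ih_i(x)X_i$, $\rho=C/K$ and $\delta\to0$. This proves the first assertion of (b).

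### B.2 Small Bins: Part (a)

By (6), distinct cells almost surely have distinct fitted values on $\Omega_n$. Call a cell deficient if it holds fewer than $k$ observations. Since $n/K^d\gg k$, Chebyshev's inequality shows that the expected fraction of deficient cells tends to zero.

A nondeficient cell forms a bin by itself, unless it immediately follows a nonempty deficient cell in the sorted order or belongs to the last bin. Hence, with probability tending to one, the forecast at $X$ is the empirical law of the responses in its own cell.

Given the features, these responses are independent, and their number tends to infinity in probability. Their means and standard deviations are uniformly within $o(1)$ of $m(X)$ and $\sigma(X)$. The Glivenko–Cantelli theorem for the $\xi_i$ completes the proof. $\square$

### B.3 Large Bins: Parts (b) and (c)

In (b), put $a=s$ and keep the notation of Section 4.1. In (c), put $a=1$ and divide $f$ by $s$, which does not change the forecast. In that case define $Q_y$ using $\sqrt{v(X)}Z$ in place of $m(X)$. In both cases put $\kappa=K^{-d}+1/n$ and $J=1/(t\kappa)$, so that $J\to\infty$.

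**Lemma 5.** *In both cases, $\mathbb ED_y\to0$ for every $y$.*

*Proof.* Call $m(X)+a\sqrt{v(X)}Z$ the reference score. Let $Q_y^a$ be its law restricted to $\{\varepsilon\le y\}$, and write $\mathfrak n_b$ for the $N(0,b)$ density.

*Step 1: the reference scores.* We show that the density of $Q_y^a$ converges in $L^2$ to that of $Q_y$. In (c) they are equal. In (b), let $p$ be the density of $m(X)$. If $v$ takes finitely many values, the density of $Q_y^a$ is a finite sum of $L^2$ functions convolved with approximate identities, and the claim follows. Changing $v$ uniformly by a small $\epsilon$ changes that density by at most $C\epsilon\,(p*\mathfrak n_{Ca^2})$, whose $L^2$ norm is at most $C\epsilon\|p\|_2$. This proves the claim for general $v$. It follows that $\mathcal E_\ell(Q_y^a-Q_y)\le\ell\,o(1)$, uniformly in $\ell$.

*Step 2: a typical pair.* Off $\Omega_n$, replace each $f(X_i)$ by a reference score at $X_i$ with its own independent $Z_i$, and replace $\tilde P$ by $Q_\infty^a$. This changes $\mathbb ED_y$ by $o(1)$.

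Condition on the features. Consider two training points $x=X_i$ and $x'=X_j$ that differ in every grid coordinate. Write their score difference as $m(x)-m(x')+aW$. By Lemma 4, the Gaussian vector $(W,\xi_i,\xi_j)$ has mean $o(1)$ and covariance

$$\operatorname{diag}\big(v(x)+v(x'),1,1\big)+o(1),$$

uniformly. Indeed, the mean of $W$ is $O(1/(Ks))=o(1)$ in (b) and zero in (c), and its covariances with $\xi_i$ and $\xi_j$ are $O(s)$.

On a compact set of means and positive definite covariances, the derivatives of a Gaussian density in its parameters are bounded by a multiple of one fixed Gaussian density. Integrate over $\xi_i$ and $\xi_j$, and put $g(x)=\mathbb P(\varepsilon\le y\mid X=x)$. The density of $aW$ restricted to $\{\varepsilon_i\le y,\ \varepsilon_j\le y\}$ is then

$$g(x)g(x')\,\mathfrak n_{a^2(v(x)+v(x'))}+o(1)\,\mathfrak n_{Ca^2}.\tag{7}$$

The same argument gives (7) for a training score paired with an independent reference score, with no restriction on $x$ and $x'$. For two reference scores, (7) holds without the error term.

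*Step 3: averaging over pairs.* Expand $\mathbb E\,\mathcal E_\ell(\hat Q_y-Q_y^a)$ into its training–training, cross and reference–reference terms. The kernel $(1-|z|/\ell)_+$ is at most one and has integral $\ell$.

The variable $m(X)-m(X')+N(0,Ca^2)$ has density at most $\|p\|_2^2$ in (b) and at most $C$ in (c). The errors in (7) therefore contribute $\ell\,o(1)$.

Training pairs that share a grid coordinate but lie in different cells have probability at most $d/K$. By (6), their score difference has density at most $C/a$. They contribute at most $C\ell/(Ka)=\ell\,o(1)$. Pairs in one cell, including those with $i=j$, contribute at most $\kappa$.

Thus the training–training term is at most $\mathcal E_\ell(Q_y^a)+\ell\,o(1)+\kappa$. The cross term is $-2\mathcal E_\ell(Q_y^a)+\ell\,o(1)$, and the last term is $\mathcal E_\ell(Q_y^a)$. Since $\mathcal E_\ell^{1/2}$ is a seminorm, Step 1 gives

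$$\mathbb E\,\mathcal E_\ell(\hat Q_y-Q_y)\le\ell\,o(1)+2\kappa,$$

uniformly in $\ell$. The same calculation with two independent test points, and no restriction on residuals, gives this bound for $\tilde P-P$.

This is (3) with $\psi\to0$. All the scores have bounded second moments. Apply Lemma 2 with constant $R$, divide by $R$, and let first $n$ and then $R$ tend to infinity. $\square$

**Conclusion of (b).** Lemma 4 gives $\mathbb E\gamma\to0$. By Lemma 1(b), Lemma 5 and dominated convergence in $y$, the upper limit of the risk is at most $2\,\mathbb P(|\varepsilon|\ge B)+2A_V$. Lipschitz functions are dense in $L^1(P)$, so $A_V\to0$ as $V\to\infty$. Then let $B\to\infty$.

**Conclusion of (c).** Here $\varepsilon=Y$, so $\hat\eta_y$ is the forecast CDF and $\eta_y(z)$ is the CDF of $H(\cdot|z)$. The latter is continuous in $z$. Let $\zeta:\mathbb R\to[0,1]$ be continuous and of bounded variation. Lemmas 1(a) and 5 give

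$$\limsup_n\mathbb E\int|\hat\eta_y-\zeta|\,d\tilde P\le\int|\eta_y-\zeta|\,dP .$$

By Lemma 4, the rescaled test score converges in law to $P$, so $\mathbb E\int|\eta_y-\zeta|\,d\tilde P$ converges to the same right-hand side. That quantity can be made arbitrarily small. Hence $\mathbb E\int|\hat\eta_y-\eta_y|\,d\tilde P\to0$ for every $y$. The laws $H(\cdot|z)$ are uniformly tight because $\sigma$ is bounded, so (5) completes the proof. $\square$
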